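\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\nc}{\mathrel{|}\joinrel\sim}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\fakeparagraph}[1]{\par\smallskip\noindent\textit{#1}\ \ }

\begin{document}
\title{Defeasible Reasoning on Concepts via Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ding, Manoorkar, Switrayni and Wang showed that the cumulative consequence
relations over lattice-based propositional logic are exactly those defined by
conceptual cumulative models, and that the rule (Loop) corresponds to ordered
models. We give a short, self-contained proof of these representation theorems,
including their versions for strong and for preferential models. The proof uses
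one formal context, whose objects are filters and whose features are formulas.
It needs no compactness theorem, no normal models and no quotient construction.
\keywords{Non-monotonic reasoning \and Representation theorem \and
Formal concept analysis \and Filter}
\end{abstract}

\section{Introduction}

Formal Concept Analysis (FCA) \cite{GW} derives a lattice of concepts from a
table of objects and their features. The laws of concept inclusion are those of
lattice-based propositional logic \cite{Con16,Con17}, where $\phi\vdash\psi$ says
that each object of $\phi$ belongs to $\psi$. Many useful inclusions have
exceptions: birds typically fly, although penguins are birds and do not. Such
statements are expressed by a second, non-monotonic relation $\phi\nc\psi$, which
speaks only about the typical objects of $\phi$.

Ding, Manoorkar, Switrayni and Wang \cite{DMSW} studied this relation in the
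framework of Kraus, Lehmann and Magidor (KLM) \cite{KLM}. Their main result
\cite[Theorem~3]{DMSW} is that a relation satisfies the rules of the system
$\mathbf{CC}$ iff some conceptual cumulative model defines it. The model can be
taken to be strong or to be preferential, and it can be taken to be ordered
precisely when the rule (Loop) holds \cite[Theorems~4--6]{DMSW}. Their proof adapts
that of KLM. It obtains enough \emph{normal} models for each formula from a
compactness principle, and uses them to label equivalence classes of formulas.
The preferential case needs a further existence principle and a second labelling,
by \emph{supernormal} models. Normal models and equivalence classes also underlie
the recent representation theorem for propositional dependence logic in
\cite{KMS}. Other KLM-style approaches to FCA can be found in
\cite{CLMO,CLMR,LMPT}.

We prove all four representation theorems of \cite{DMSW} with one construction.
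The plausible consequences of a formula $\phi$ form a filter $C(\phi)$. In
classical logic a filter is in general not the theory of a single world, which is
why KLM describe $C(\phi)$ by a set of worlds. In FCA this detour is unnecessary:
there is a context in which every filter is an object and satisfies exactly the
formulas it contains. So $C(\phi)$ can itself serve as the most typical object of
$\phi$.

The ingredients have precedents. The context is a one-sided variant of the
filter--ideal polarity of lattice duality \cite{HD}. The preference relation and
its acyclicity under (Loop) are due to KLM, and we use them in the form that
Lehmann gave for theories \cite[Section~3]{Leh}. Classical theories serve as
states in Moinard's simplified models \cite{Moi}, which build on work of Bochman,
Makinson and Voorbraak. The soundness arguments and derived rules are also KLM's.
Our contribution is the observation that the filter context makes these syntactic
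states into single objects of a polarity-based model, so that all the
model-existence arguments of \cite{DMSW} can be dropped. Apart from the elementary
description of concept lattices, everything needed for the representation
theorems is proved below.

\fakeparagraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main}
contains the proofs. Section~\ref{sec:example} illustrates the construction, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section recalls the notions from \cite{DMSW,GW} that occur in the theorems.

\subsection{Formal Contexts and Lattice-based Logic}

A \emph{formal context}, or \emph{polarity}, $\mathbb{P}=(A,X,I)$ consists of a
set $A$ of objects, a set $X$ of features, and a relation $I\subseteq A\times X$.
For $B\subseteq A$, let $B^\uparrow$ be the set of features shared by all objects
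in $B$. For $Y\subseteq X$, let $Y^\downarrow$ be the set of objects having all
features in $Y$. A \emph{concept} is a pair $(B,Y)$ with $B^\uparrow=Y$ and
$Y^\downarrow=B$. Its \emph{extension} $B$ and its \emph{intension} $Y$ determine
each other. Every pair $(Y^\downarrow,Y^{\downarrow\uparrow})$ is a concept. The
concepts form a bounded lattice $\mathbb{P}^+$, in which meets intersect
extensions, joins intersect intensions, the top has extension $A$, and the bottom
has intension $X$.

The set $\Lang$ of formulas is generated from propositional variables by
$\bot,\top,\wedge,\vee$. The \emph{lattice-based logic} $\mathbf{L}$ is the least
reflexive and transitive relation $\vdash$ on $\Lang$ such that, for all
$\phi,\psi,\chi$,
\begin{align}
\phi&\vdash\top, &
\chi\vdash\phi\wedge\psi &\iff \chi\vdash\phi\text{ and }\chi\vdash\psi,
\label{eq:meet}\\
\bot&\vdash\phi, &
\phi\vee\psi\vdash\chi &\iff \phi\vdash\chi\text{ and }\psi\vdash\chi.
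\label{eq:join}
\end{align}
A \emph{polarity-based model} $(\mathbb{P},V)$ has a valuation $V$ of the
variables in $\mathbb{P}^+$, which extends uniquely to a homomorphism
$\overline V:\Lang\to\mathbb{P}^+$. It \emph{validates} $\vdash$ if
$\phi\vdash\psi$ implies $\overline V(\phi)\le\overline V(\psi)$. A \emph{pointed
model} is a triple $(\mathbb{P},V,a)$ with $a\in A$, and
$(\mathbb{P},V,a)\Vdash\phi$ means that $a$ lies in the extension of
$\overline V(\phi)$.

The reader may take $\vdash$ to be $\mathbf{L}$, which every polarity-based model
validates because $\mathbb{P}^+$ is a bounded lattice. To allow additional strict
inclusions, we let $\vdash$ be any fixed reflexive and transitive relation
satisfying \eqref{eq:meet} and \eqref{eq:join}, and we admit only the
polarity-based models that validate it.

\subsection{KLM Framework for Concepts}

A binary relation $\nc$ on $\Lang$ is \emph{cumulative} if it obeys the system
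$\mathbf{CC}$, which consists of Reflexivity, $\phi\nc\phi$, and the rules
\begin{gather*}
\frac{\phi\vdash\psi\quad\psi\vdash\phi\quad\phi\nc\chi}{\psi\nc\chi}\ \text{(LLE)}
\qquad
\frac{\phi\vdash\psi\quad\chi\nc\phi}{\chi\nc\psi}\ \text{(RW)}\\[1ex]
\frac{\phi\nc\psi\quad\phi\nc\chi}{\phi\wedge\psi\nc\chi}\ \text{(CM)}
\qquad
\frac{\phi\wedge\psi\nc\chi\quad\phi\nc\psi}{\phi\nc\chi}\ \text{(Cut)}.
\end{gather*}
It is \emph{loop-cumulative} if it obeys the system $\mathbf{CCL}$, which adds,
for all $n\ge1$,
\[
\frac{\phi_0\nc\phi_1\quad\cdots\quad\phi_{n-1}\nc\phi_n\quad\phi_n\nc\phi_0}
     {\phi_0\nc\phi_n}\ \text{(Loop)}.
\]

Let $\prec$ be a binary relation on a set $S$, and let $P\subseteq S$. An element
$t\in P$ is \emph{minimal} in $P$ if there is no $s\in P$ with $s\prec t$. It is a
\emph{minimum} of $P$ if $t\prec s$ for all $s\in P\setminus\{t\}$. The set $P$ is
\emph{smooth} if for each non-minimal $t\in P$ there is a minimal $s\in P$ with
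$s\prec t$.

\begin{definition}
Let $\Mod=(S,l,\prec)$, where $S$ is a non-empty set of \emph{states}, $l$ labels
each state with a set of pointed models, and $\prec$ is a binary relation on $S$.
Let $\widehat\phi$ be the set of states $s$ such that all members of $l(s)$
satisfy $\phi$, and let $\mu(\phi)$ be the set of minimal elements of
$\widehat\phi$. If every $\widehat\phi$ is smooth, then $\Mod$ is a
\emph{conceptual cumulative model}, and it \emph{defines} the relation
\[
\phi\nc_\Mod\psi \iff \mu(\phi)\subseteq\widehat\psi .
\]
Such a model is \emph{preferential} if every label is a singleton, \emph{ordered}
if $\prec$ is a strict partial order, and \emph{strong} if $\prec$ is asymmetric
and every $\widehat\phi$ has a minimum.
\end{definition}

As in \cite{DMSW}, and unlike in \cite{KLM}, a preferential model need not be
ordered.

\section{Representation by Filters}\label{sec:main}

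Our proof departs from that of \cite{DMSW} in three ways.
(1)~The two existence principles, which are stated there without full proofs
\cite[Propositions~1 and~2]{DMSW}, and the lemmas on normal and supernormal models
\cite[Lemmas~2 and~7]{DMSW} are all replaced by the direct calculation in
Lemma~\ref{lem:truth}.
(2)~The states and labels do not depend on $\nc$, so there is no quotient and
nothing has to be checked for independence of representatives.
(3)~The model is strong and preferential from the start, so preferential models
need no separate treatment.

\subsection{The Context of Filters}

A \emph{filter} is a set $F\subseteq\Lang$ that contains $\top$, is closed under
$\wedge$, and contains $\psi$ whenever $\phi\in F$ and $\phi\vdash\psi$. We count
$\Lang$ itself as a filter. By \eqref{eq:meet}, a filter contains $\phi\wedge\psi$
iff it contains both $\phi$ and $\psi$, and
$\langle\phi\rangle=\{\chi\mid\phi\vdash\chi\}$ is the least filter containing
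$\phi$.

Let $\Fil$ be the set of all filters, and let $\mathbb{F}=(\Fil,\Lang,\ni)$. Thus
the object $F$ has the feature $\phi$ iff $\phi\in F$.

\begin{lemma}\label{lem:truth}
There is a polarity-based model $(\mathbb{F},V)$ validating $\vdash$ such that,
for every filter $F$ and formula $\phi$,
\[
(\mathbb{F},V,F)\Vdash\phi \iff \phi\in F .
\]
\end{lemma}

\begin{proof}
The filters containing $\phi$ have intersection $\langle\phi\rangle$. So the
concept generated by the feature $\phi$ is
\[
h(\phi):=\bigl(\{\phi\}^\downarrow,\{\phi\}^{\downarrow\uparrow}\bigr)
=\bigl(\{F\in\Fil\mid\phi\in F\},\ \langle\phi\rangle\bigr).
\]
Comparing extensions shows that $h$ preserves $\wedge$ and $\top$. Comparing
intensions shows that it preserves $\vee$ and $\bot$, since \eqref{eq:join} says
that $\langle\phi\vee\psi\rangle=\langle\phi\rangle\cap\langle\psi\rangle$ and
$\langle\bot\rangle=\Lang$. Hence the valuation $V(p)=h(p)$ has $\overline V=h$,
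which gives the equivalence. The model validates $\vdash$ because filters are
closed under $\vdash$. \qed
\end{proof}

\subsection{Characterization of Cumulative Relations}

We begin with soundness.

\begin{proposition}\label{prop:sound}
Every conceptual cumulative model $\Mod$ defines a cumulative relation.
\end{proposition}

\begin{proof}
We have $\mu(\phi)\subseteq\widehat\phi$, and $\phi\vdash\psi$ implies
$\widehat\phi\subseteq\widehat\psi$. This gives Reflexivity, (LLE) and (RW). Now
suppose $\phi\nc_\Mod\psi$. Since meets intersect extensions,
\[
\mu(\phi)\subseteq\widehat\phi\cap\widehat\psi
=\widehat{\phi\wedge\psi}\subseteq\widehat\phi .
\]
So the elements of $\mu(\phi)$ are minimal in $\widehat{\phi\wedge\psi}$. Any other
element of $\widehat{\phi\wedge\psi}$ has one of them below it, by smoothness of
$\widehat\phi$. Thus $\mu(\phi\wedge\psi)=\mu(\phi)$, which gives (CM) and (Cut).
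\qed
\end{proof}

For the converse, fix a cumulative relation $\nc$ and put
$C(\phi)=\{\psi\mid\phi\nc\psi\}$.

\begin{lemma}\label{lem:C}
Each $C(\phi)$ is a filter containing $\phi$. If $\phi\nc\psi$ and $\psi\nc\phi$,
then $C(\phi)=C(\psi)$.
\end{lemma}

\begin{proof}
By Reflexivity and (RW), $C(\phi)$ contains $\phi$ and $\top$ and is closed under
$\vdash$. The rules (CM) and (Cut) say that
\begin{equation}\label{eq:cum}
\psi\in C(\phi)\ \Longrightarrow\ C(\phi)=C(\phi\wedge\psi).
\end{equation}
If $\psi,\chi\in C(\phi)$, two applications of \eqref{eq:cum} give
$C(\phi)=C((\phi\wedge\psi)\wedge\chi)$, and this set contains $\psi\wedge\chi$ by
Reflexivity and (RW). So $C(\phi)$ is a filter. If $\phi\nc\psi$ and
$\psi\nc\phi$, then \eqref{eq:cum} and (LLE) give
$C(\phi)=C(\phi\wedge\psi)=C(\psi\wedge\phi)=C(\psi)$. \qed
\end{proof}

Take the filters as states, with labels $l(F)=\{(\mathbb{F},V,F)\}$. We prefer
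$C(\phi)$ to every other filter that contains $\phi$:
\[
F\lhd G \iff F\ne G\ \text{ and }\ F=C(\phi)\text{ for some }\phi\in G .
\]

\begin{lemma}\label{lem:model}
If $\prec$ is an asymmetric relation on $\Fil$ containing $\lhd$, then
$\Mod=(\Fil,l,\prec)$ is a strong conceptual preferential model that defines $\nc$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:truth}, $\widehat\phi=\{F\in\Fil\mid\phi\in F\}$. By
Lemma~\ref{lem:C}, $C(\phi)$ belongs to this set, and by the definition of $\lhd$
it is a minimum. Asymmetry then gives $\mu(\phi)=\{C(\phi)\}$. So $\widehat\phi$
is smooth, and
\[
\phi\nc_\Mod\psi \iff C(\phi)\in\widehat\psi \iff \psi\in C(\phi)
\iff \phi\nc\psi .
\]
The labels are singletons by construction. \qed
\end{proof}

The next theorem contains \cite[Theorems~3 and~5]{DMSW} and the refinement to
strong models.

\begin{theorem}\label{thm:CC}
For a binary relation $\nc$ on $\Lang$, the following are equivalent.
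\begin{enumerate}
\item It is cumulative.
\item It is defined by a strong conceptual preferential model.
\item It is defined by a conceptual cumulative model.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $2\Rightarrow3$ is trivial, and $3\Rightarrow1$ is
Proposition~\ref{prop:sound}. For $1\Rightarrow2$, by Lemma~\ref{lem:model} it
suffices to show that $\lhd$ is asymmetric. If $F\lhd G$ and $G\lhd F$, then
$F=C(\phi)$ and $G=C(\psi)$ for some $\phi\in G$ and $\psi\in F$. So $\psi\nc\phi$
and $\phi\nc\psi$, and Lemma~\ref{lem:C} gives $F=G$, a contradiction. \qed
\end{proof}

\subsection{Characterization of Loop-cumulative Relations}

The same states and labels yield \cite[Theorems~4 and~6]{DMSW}.

\begin{theorem}\label{thm:CCL}
For a binary relation $\nc$ on $\Lang$, the following are equivalent.
\begin{enumerate}
\item It is loop-cumulative.
\item It is defined by a strong conceptual preferential ordered model.
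\item It is defined by a conceptual cumulative ordered model.
\end{enumerate}
\end{theorem}

\begin{proof}
For $1\Rightarrow2$, suppose that $\lhd$ has a cycle $F_0,\dots,F_n$, so that
$F_{i+1}\lhd F_i$ for all $i$ modulo $n+1$. Here $n\ge1$, since $\lhd$ is
irreflexive. For each $i$ pick $\phi_{i+1}\in F_i$ with $F_{i+1}=C(\phi_{i+1})$.
Then $\phi_i\nc\phi_{i+1}$ for all $i$, including $\phi_n\nc\phi_0$, and (Loop)
gives $\phi_0\nc\phi_n$. By Lemma~\ref{lem:C}, $F_0=F_n$, contradicting
$F_0\lhd F_n$. Hence the transitive closure of $\lhd$ is a strict partial order,
and Lemma~\ref{lem:model} applies to it.

The implication $2\Rightarrow3$ is trivial. For $3\Rightarrow1$, by
Proposition~\ref{prop:sound} only (Loop) remains to be checked. Assume its
premises, and let $s_0\in\mu(\phi_0)$. Write $s\preceq t$ if $s\prec t$ or $s=t$.
If $i<n$ and $s_i\in\mu(\phi_i)$, then $s_i\in\widehat{\phi_{i+1}}$, so smoothness
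gives $s_{i+1}\in\mu(\phi_{i+1})$ with $s_{i+1}\preceq s_i$. By transitivity
$s_n\preceq s_0$, and by the last premise $s_n\in\widehat{\phi_0}$. As $s_0$ is
minimal in $\widehat{\phi_0}$, we get $s_0=s_n\in\widehat{\phi_n}$. Thus
$\phi_0\nc\phi_n$. \qed
\end{proof}

This completes the proof of the representation theorems. We note two
consequences. The $\mathbf{CC}$ case of the first is
\cite[Corollaries~1 and~2]{DMSW}.

\begin{corollary}
Let $K$ be a set of sequents of the form $\phi\nc\psi$. A sequent holds in all
conceptual cumulative (resp.\ cumulative ordered) models of $K$ iff it is
derivable in $\mathbf{CC}$ (resp.\ $\mathbf{CCL}$) from a finite subset of $K$.
\end{corollary}

\begin{proof}
The sequents so derivable form the least cumulative (resp.\ loop-cumulative)
relation containing $K$. Apply Theorem~\ref{thm:CC} (resp.\
Theorem~\ref{thm:CCL}). \qed
\end{proof}

\begin{corollary}\label{cor:linear}
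A relation is loop-cumulative iff it is defined by a conceptual preferential model
whose preference relation is a strict linear order.
\end{corollary}

\begin{proof}
The ``if'' part follows from Theorem~\ref{thm:CCL}. For the converse, every strict
partial order on a set is contained in a strict linear order on that set
\cite{Szp}. Extend the transitive closure of $\lhd$ in this way and apply
Lemma~\ref{lem:model}. \qed
\end{proof}

\section{Example}\label{sec:example}

To see how one filter does the work of a set of classical worlds, we adapt KLM's
counterexample to (Loop) \cite[Section~4]{KLM}; compare also
\cite[Section~4]{DMSW}. Let $\vdash$ be $\mathbf{L}$, and take distinct variables
$p_0,p_1,p_2$, with indices modulo $3$. The states are the four filters
\[
F_i=\langle p_i\wedge p_{i+1}\rangle\quad(i=0,1,2),
\qquad G=F_0\cap F_1\cap F_2,
\]
each labelled by its pointed model from Lemma~\ref{lem:truth}. The sequents of
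$\mathbf{L}$ are classically valid, so $p_{i+2}\notin F_i$. Let $\prec$ consist of
$G\prec F_i$ and $F_{i+1}\prec F_i$ for all $i$. This relation is asymmetric. Each
$\widehat\phi$ either contains $G$ or consists of at most two of the $F_i$, so it
is empty or has a minimum. We therefore have a conceptual preferential model. Let
$\nc$ be the relation it defines.

Since $\widehat{p_i}=\{F_{i-1},F_i\}$, we get $C(p_i)=F_i$. So $p_0\nc p_1$,
$p_1\nc p_2$ and $p_2\nc p_0$ hold, while $p_0\nc p_2$ fails. In the construction
of Section~\ref{sec:main}, this failure of (Loop) appears as the cycle
$F_0\lhd F_2\lhd F_1\lhd F_0$.

Moreover $C(p_0\vee p_1)=G$, and $G$ contains $p_0\vee p_1$ but neither disjunct.
No classical world has this theory, whereas in the context $\mathbb{F}$ it is the
theory of the single object $G$.

\section{Conclusion and Future Works}\label{sec:conclusion}

Over a fixed lattice-based logic, every cumulative relation is defined by a
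preference relation on the objects of one polarity-based model. The representation
theorems of \cite{DMSW} then reduce to two facts about $\lhd$: the rules of
$\mathbf{CC}$ exclude cycles of length two, and (Loop) excludes all cycles.

Corollary~\ref{cor:linear} bears on the proposal in \cite{DMSW} to study ranked
models \cite{LM}. Linear orders are ranked, and ranked orders are strict partial
orders, so in the present language ranked conceptual models define exactly the
loop-cumulative relations. A stronger system would require further conditions on
the models or a richer language. Another question is whether the filter--ideal
context gives an equally short treatment of typical objects and typical features
together.

\end{document}
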